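# A short proof of global convergence for the nonmonotone conic trust region method with line search for bound constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of L. Zhao's global convergence theorem for the nonmonotone conic trust region method with line search. The theorem says that the scaled gradient tends to zero along a subsequence of every infinite run. We assume a continuously differentiable objective, a bounded level set, bounded horizontal vectors, and positive semidefinite model matrices that are bounded after scaling. Both weight rules and both trust region scalings used by Zhao are covered. The proof has two lemmas in place of ten. It needs no lower bound on the step size or on the radius, and no two-sided estimate of the model error. For a twice continuously differentiable objective, we also show that the whole sequence of scaled gradients tends to zero.

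**Mathematics Subject Classification.** 65K05, 90C30.

**Keywords.** Global convergence, conic model, trust region, nonmonotone line search, affine scaling.

## 1. Introduction

This paper concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g$ and $-\infty\le l_i<u_i\le+\infty$. We write $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

A classical trust region method discards an unsatisfactory trial step and solves a new subproblem. Nocedal and Yuan [10] suggested searching along the rejected step instead. Davidon [6] introduced conic models, and Di and Sun [7] placed them in a trust region. Coleman and Li [3] showed how to treat the bounds in (1.1) by a diagonal scaling.

Nonmonotone line searches go back to Grippo, Lampariello and Lucidi [8], who compared a new function value with the largest of several earlier ones. Zhang and Hager [13] replaced the maximum by an average, which Gu and Mo [9] wrote in the form

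$$E_0=f(x_0),\qquad E_{k+1}=\mu_kE_k+(1-\mu_k)f(x_{k+1}).\tag{1.2}$$

In [5], Cui, Wu and Qu combined such an average with a conic model and a line search for unconstrained problems.

In [14], Zhao built a method of this kind for (1.1), starting from the dogleg method of Zhao and Sun [15]. The main result, [14, Thm. 3.11], is that under the smoothness and boundedness hypotheses recalled in Section 3,

$$\liminf_{k\to\infty}\|D_k^{1/2}g_k\|=0,$$

where $D_k$ is the Coleman–Li matrix. The proof in [14] is the only one we know of. It bounds the line search step size from below, estimates the error of the conic model, and bounds the radius from below separately for the two kinds of iteration. It then treats two rules for $\mu_k$ in turn.

Two observations make most of this unnecessary.

- **A line search iteration need not make progress.** It contracts the radius, so it is enough that it does not increase $E_k$.
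- **The conic model need not be compared with $f$.** The inequality that makes the trial step a descent direction already bounds the reduction ratio from below.

What remains fits the classical scheme of Powell [11] (see also [4]): away from stationarity the radii must tend to zero, yet small radii are not reduced. Ahookhosh and Ghaderi [1] use related arguments for nonmonotone methods, and Rieussec and Bastin [12] give general conditions on the radius update. Those two papers treat unconstrained quadratic models without a line search. Our contribution is the reduction of Zhao's theorem to this scheme. The proof uses no result from these works or from [14].

Section 2 states the algorithm, and Section 3 proves convergence. Section 4 gives three examples concerning the hypotheses, and Section 5 concludes.

## 2. The nonmonotone conic trust region method with line search

For $x\in\operatorname{int}(\Omega)$, let $D(x)$ be the positive diagonal matrix with entries

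$$D_{ii}(x)=\begin{cases}u_i-x_i,&\text{if } g_i(x)<0\text{ and }u_i<+\infty,\\ x_i-l_i,&\text{if } g_i(x)>0\text{ and }l_i>-\infty,\\ \min\{x_i-l_i,\,u_i-x_i\},&\text{if } g_i(x)=0\text{ and }l_i\text{ or }u_i\text{ is finite},\\ 1,&\text{otherwise.}\end{cases}$$

Put $D_k=D(x_k)$ and $\psi_k=\|D_k^{1/2}g_k\|$. The conic model at $x_k$, with matrix $B_k$ and horizontal vector $b_k$, predicts the reduction

$$Pred(d)=-\frac{g_k^Td}{1+b_k^Td}-\frac12\,\frac{d^TB_kd}{(1+b_k^Td)^2}.\tag{2.1}$$

The trust region is $\|S_kd\|\le\Delta_k$, where $S_k$ is a nonsingular scaling matrix.

Let $\bar t_k$ be the largest $t$ for which $d=-tD_kg_k$ lies in the trust region and $x_k+d\in\Omega$. Let $t_k$ maximize $Pred(-tD_kg_k)$ on $[0,\bar t_k]$. The generalized Cauchy step is

$$d_k^C=-\theta_kt_kD_kg_k,\qquad \theta_k\in[\theta,1],$$

where $\theta\in(0,1)$ is fixed and $\theta_k$ keeps $x_k+d_k^C$ in the interior. This is the usual affine scaling construction [2, 3]. See also Remark (4) below.

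### 2.1. Algorithm

**Algorithm 2.1** (Zhao [14]).

**Step 0.** Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<\gamma_2<1<\gamma_3$, $\delta\in(0,\frac12)$ and $\kappa_c,\lambda,\sigma\in(0,1)$. Take $x_0\in\operatorname{int}(\Omega)$, $0<\Delta_0\le\Delta_{\max}$, $b_0$ and $B_0$. Put $E_0=f(x_0)$ and $k=0$.

**Step 1.** Stop if $\psi_k=0$.

**Step 2.** Find $d_k$ with $\|S_kd_k\|\le\Delta_k$, $x_k+d_k\in\operatorname{int}(\Omega)$ and $Pred(d_k)\ge\kappa_c\,Pred(d_k^C)$.

**Step 3.** Put $\rho_k=\big(E_k-f(x_k+d_k)\big)/Pred(d_k)$.

**Step 4.** If $\rho_k\ge\eta_1$, put $x_{k+1}=x_k+d_k$ and skip Step 5.

**Step 5.** Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first of $1,\lambda,\lambda^2,\dots$ for which

$$f(x_k+\alpha_kd_k)\le E_k+\delta\alpha_kg_k^Td_k\tag{2.2}$$

and $g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k$. This point is interior by convexity.

**Step 6.** Choose

$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k],&\text{if }\rho_k\le\eta_1,\\ [\gamma_2\Delta_k,\Delta_k],&\text{if }\eta_1<\rho_k\le\eta_2,\\ [\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}],&\text{if }\rho_k>\eta_2.\end{cases}$$

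**Step 7.** Obtain $E_{k+1}$ from (1.2), choose $b_{k+1}$ and $B_{k+1}$, increase $k$ by one and return to Step 1.

**Remarks.** The conditions in (1)–(3) are part of the algorithm throughout the paper.

(1) As in [14, (2.18)], $M_S=1+\sup_k\|S_k^{-1}\|$ is finite, and $\Delta_k\|b_k\|\le\gamma$ for a constant $\gamma$ with $\omega:=1-\gamma M_S>0$. Every $d$ in the trust region therefore satisfies

$$\|d\|\le M_S\Delta_k,\qquad \omega\le1+b_k^Td\le2.\tag{2.3}$$

(2) The scalings used in [14] are $S_k=I$ and $S_k=D_k^{-1/2}$. We allow any choice for which $\{S_kD_k\}$ is bounded whenever $\{x_k\}$ is. This includes both, since $D(x)$ is bounded on bounded sets.

(3) We allow any weights with

$$0\le\mu_k\le\bar\mu<1.\tag{2.4}$$

This includes both rules of [14]. The first is a constant weight in $(0,1)$. The second is $\mu_k=\tau_kQ_k/Q_{k+1}$, where $Q_0=1$, $Q_{k+1}=\tau_kQ_k+1$ and $0\le\tau_k\le\tau_{\max}<1$. For this rule, induction gives $Q_k\le1/(1-\tau_{\max})$, so $\mu_k=1-1/Q_{k+1}\le\tau_{\max}$.

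(4) The paper [14] does not write out $d_k^C$ but refers to [15], whose text we have not consulted. The note after Theorem 3.3 shows that a different convention there would not affect the result.

(5) As in [14], the convergence statements concern an infinite sequence generated by the algorithm. Thus Step 5 succeeds whenever it is called, and $\psi_k>0$ for all $k$. We have set the stopping tolerance to zero and closed the intervals in Step 6, which only admits more such sequences.

## 3. Convergence analysis

Let $L(x_0)=\{x\in\Omega\mid f(x)\le f(x_0)\}$. We make the following assumptions.

**(A1)** $f$ is continuously differentiable on $\mathbb R^n$.

**(A2)** $d^TB_kd\ge0$ for all $d$ and $k$.

**(A3)** There are $\chi_B,M_b>0$ with $\|D_k^{1/2}B_kD_k^{1/2}\|\le\chi_B$ and $\|b_k\|\le M_b$ for all $k$.

**(A4)** $L(x_0)$ is bounded.

The hypotheses of [14] imply these. (The bound on $b_k$ is a standing hypothesis there, stated after (3.19).) That paper further requires $f\in C^2$ and uniformly positive definite, bounded matrices $B_k$, and it uses a bound on $D_k^{-1/2}$.

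Write

$$I=\{k\mid\rho_k\ge\eta_1\},\qquad J=\{k\mid\rho_k<\eta_1\},\qquad a_k=E_k-f(x_{k+1}).$$

The first lemma is the familiar Cauchy estimate [3, 11]. We prove it in Davidon's collinear variable [6], in which the model is quadratic.

**Lemma 3.1.** *Under* A2 *and* A3, *for all $k$,*

$$Pred(d_k)\ge\frac{\kappa_c\theta}{4}\,\psi_k^2\,\min\left\{\frac{\omega}{\chi_B},\ \frac{\Delta_k}{\|S_kD_kg_k\|},\ \frac1{\|g_k\|_\infty}\right\}>0.$$

*Proof.* For $d=-tD_kg_k$ with $0\le t\le\bar t_k$, put $s=t/(1+b_k^Td)$. By (2.3), $s$ is a strictly increasing function of $t$, and $t/2\le s\le t/\omega$. Moreover,

$$Pred(d)=\psi_k^2\,s\left(1-\frac{qs}{2}\right),\qquad q=\frac{g_k^TD_kB_kD_kg_k}{\psi_k^2}\in[0,\chi_B].$$

This function increases while $qs<1$ and decreases afterwards. Hence $qs\le1$ for $t\le t_k$. Taking $t=\theta_kt_k$ gives $Pred(d_k^C)\ge\psi_k^2s/2\ge\theta\psi_k^2t_k/4$.

By Step 2, it remains to show that $t_k$ is at least the stated minimum. If $t_k<\bar t_k$, then $qs=1$ at $t_k$, so $t_k\ge\omega/\chi_B$. Otherwise the ray meets the boundary of the trust region or of $\Omega$ at $t_k$. In the first case, $t_k=\Delta_k/\|S_kD_kg_k\|$. In the second, some coordinate has moved by $t_kD_{ii}(x_k)|(g_k)_i|$ to reach a bound at distance $D_{ii}(x_k)$, so $t_k\ge1/\|g_k\|_\infty$. □

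The second lemma contains all that the main theorem needs to know about the line search. The argument for the monotonicity of $E_k$ is that of [9, 13, 14].

**Lemma 3.2.** *Under* A1–A4, *for all $k$,*

$$-g_k^Td_k\ge(1+b_k^Td_k)\,Pred(d_k)>0\tag{3.1}$$

*and $f(x_{k+1})\le E_{k+1}\le E_k$. Moreover, $x_k\in L(x_0)$ and $a_k\to0$.*

*Proof.* Dropping the nonpositive second term of (2.1) gives (3.1). Hence $a_k\ge0$, by Step 4 if $k\in I$ and by (2.2) if $k\in J$. From (1.2),

$$E_{k+1}-f(x_{k+1})=\mu_ka_k\ge0,\qquad E_k-E_{k+1}=(1-\mu_k)a_k\ge(1-\bar\mu)a_k\ge 0.\tag{3.2}$$

Thus $f(x_k)\le E_k\le E_0=f(x_0)$, so $x_k$ lies in the compact set $L(x_0)$. The nonincreasing sequence $\{E_k\}$ is therefore bounded below and converges, and (3.2) gives $a_k\to0$. □

Since $\{x_k\}$ is bounded, so are $\{g_k\}$ and $\{S_kD_kg_k\}$. Also $\Delta_k\le\Delta_{\max}$. Each entry of the minimum in Lemma 3.1 is therefore at least a fixed positive multiple of $\Delta_k$, and there is a $\kappa>0$ with

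$$Pred(d_k)\ge\kappa\,\psi_k^2\,\Delta_k\qquad\text{for all }k.\tag{3.3}$$

We can now prove the main theorem.

**Theorem 3.3.** *Under* A1–A4, *every infinite sequence generated by Algorithm 2.1, with the conditions in Remarks (1)–(3), satisfies*

$$\liminf_{k\to\infty}\|D_k^{1/2}g_k\|=0.$$

*Proof.* Otherwise the positive numbers $\psi_k$ are bounded away from zero. By (3.3), there is then a $c>0$ with $Pred(d_k)\ge c\Delta_k$ for all $k$.

If $k\in J$, then $\Delta_{k+1}\le\gamma_2\Delta_k$. If $k\in I$, then $\Delta_{k+1}\le\gamma_3\Delta_k$ and $a_k\ge\eta_1c\Delta_k$. So for every $k$,

$$\Delta_{k+1}\le\gamma_2\Delta_k+\frac{\gamma_3}{\eta_1c}\,a_k.\tag{3.4}$$

Since $a_k\to0$, this gives $\limsup\Delta_k\le\gamma_2\limsup\Delta_k<\infty$. Hence $\Delta_k\to0$.

Now $\|d_k\|\le M_S\Delta_k\to0$, the iterates are bounded, and $g$ is uniformly continuous on bounded sets. The mean value theorem yields $f(x_k)-f(x_k+d_k)=-g_k^Td_k+o(\Delta_k)$. Using $E_k\ge f(x_k)$, (3.1) and $\|b_k\|\le M_b$, we obtain

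$$\rho_k\ \ge\ \frac{-g_k^Td_k+o(\Delta_k)}{Pred(d_k)}\ \ge\ 1+b_k^Td_k-\frac{|o(\Delta_k)|}{c\Delta_k}\ \longrightarrow\ 1.\tag{3.5}$$

So for all large $k$ we have $\rho_k>\eta_2$, and hence $\Delta_{k+1}\ge\Delta_k>0$. This contradicts $\Delta_k\to0$. □

**Note.** The definition of $d_k^C$ and the condition in Remark (2) serve only to give $Pred(d_k)>0$ and, for bounded iterates, (3.3). Both facts also follow at once from the estimate

$$Pred(d_k)\ge \text{const}\cdot\psi_k\min\{\Delta_k,\ \psi_k/\chi_B,\ \psi_k/\|g_k\|_\infty\}$$

on which the analysis in [14] rests. So the proof also covers any other Cauchy step or scaling to which that analysis applies.

The proof of Zhao's theorem is now complete. With the smoothness assumed in [14], the same inequalities give a stronger conclusion. For the classical counterpart, see [4, Thm. 6.4.6].

**Theorem 3.4.** *In the setting of Theorem 3.3, let $f$ be twice continuously differentiable. Then $\|D_k^{1/2}g_k\|\to0$, and every limit point of $\{x_k\}$ is a first order critical point of* (1.1).

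*Proof.* We have $\psi_k^2=h(x_k)$, where

$$h(x)=\sum_{i=1}^n\Big[(x_i-l_i)\max\{g_i(x),0\}^2+(u_i-x_i)\min\{g_i(x),0\}^2\Big]$$

and a factor $x_i-l_i$ or $u_i-x_i$ is replaced by $1$ if its bound is infinite. On a ball containing $L(x_0)$, the function $h$ has a Lipschitz constant $K$.

Put $\alpha_k=1$ for $k\in I$. Step 4, (2.2), (2.3) and (3.1) give $a_k\ge\min\{\eta_1,\delta\omega\}\,\alpha_kPred(d_k)$ for all $k$. Also $\|x_{k+1}-x_k\|\le M_S\alpha_k\Delta_k$. By (3.2) and (3.3), there is therefore a constant $C$ with

$$\psi_k^4-\psi_{k+1}^4\le2\psi_k^2(\psi_k^2-\psi_{k+1}^2)\le2K\psi_k^2\|x_{k+1}-x_k\|\le C(E_k-E_{k+1}).$$

Summing gives $\psi_k^4\le\psi_j^4+C(E_k-E_j)$ for $j>k$. By Theorem 3.3, we may let $j\to\infty$ along a subsequence on which $\psi_j\to0$. Then $\psi_k^4\le C(E_k-\lim_jE_j)\to0$.

Every limit point $x^*$ thus has $h(x^*)=0$. So $g_i(x^*)>0$ forces $x_i^*=l_i$, and $g_i(x^*)<0$ forces $x_i^*=u_i$. These are the first order conditions. □

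## 4. Examples

Numerical tests of the method can be found in [14]. The examples here concern the hypotheses, and all have $n=1$ and $b_k=0$. The first two show that the conditions on the weights and on the scaling cannot simply be deleted.

**Example 4.1** (arbitrary weights in $(0,1)$). Let $f(x)=x^2$, $\Omega=\mathbb R$, $S_k=1$, $x_0=2$ and $\Delta_k=2<\Delta_{\max}$. Take $B_0=4$, $B_k=1$ for $k\ge1$, and the model minimizer $d_k=-g_k/B_k$. Choose $\mu_k\in(0,1)$ with $\prod_k\mu_k\ge2/3$.

The points $2,1,-1,1,-1,\dots$ give $Pred(d_k)=2$ and $E_k-1=3\mu_0\cdots\mu_{k-1}\ge2$. Hence $\rho_k\ge1$, so every step is accepted and the constant radius is allowed. But $\psi_k=2$ for all $k\ge1$.

**Example 4.2** (arbitrary scalings). Let $f(x)=x^2$, $\Omega=\mathbb R$, $B_k=2$, $S_k=2^k$, $d_k=d_k^C$ and $x_0>2\Delta_{\max}$. The model is exact, so every step is accepted. But $\sum_k|d_k|\le2\Delta_{\max}$, so $\psi_k$ stays away from zero.

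The last example shows that the bound on $\|D_k^{-1/2}\|$ asserted in [14, (3.19)] does not follow from the assumptions made there. Our proof avoids that bound, so it also closes a gap in the original argument.

**Example 4.3** (an active bound). Let $f(x)=\frac12(x+1)^2$, $\Omega=[0,1]$, $x_0=\frac12$, $B_k=S_k=1$, $\mu_k=\frac12$ and $d_k=d_k^C$. The model is exact, $D_k=x_k$ and $\psi_k=\sqrt{x_k}\,(1+x_k)>0$, so the run is infinite. Theorem 3.4 gives $x_k\to0$, and hence $D_k^{-1/2}\to\infty$.

## 5. Conclusions

Under A1–A4, global convergence of Algorithm 2.1 follows from the Cauchy estimate, the descent inequality (3.1) and the recurrence (3.4). Table 1 compares the two proofs.

**Table 1.** The steps of the original proof and their counterparts.

| In [14] | In the proof of Theorem 3.3 |
|---|---|
| Lemma 3.1 (model decrease, proof referred to [15]) | Lemma 3.1, proved in full |
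| Lemmas 3.2, 3.3, 3.5 (descent, monotonicity, level set) | Lemma 3.2 |
| Lemmas 3.4, 3.6 (step size bound, sufficient decrease at every iteration) | Not needed |
| Lemmas 3.7, 3.8 (model error, threshold radius) | The one-sided estimate (3.5) |
| Lemmas 3.9, 3.10 (two lower bounds on the radius) | Not needed, because of (3.4) |
| Separate arguments for the two weight rules | One argument, using (2.4) |

The proof of Theorem 3.3 uses Step 5 only through $x_{k+1}\in\operatorname{int}(\Omega)$ and $f(x_{k+1})\le E_k$. That theorem therefore holds for any replacement of Step 5 with these two properties. One example is backtracking on (2.2) alone, which always terminates because $g_k^Td_k<0$ and $f(x_k)\le E_k$. We have not considered the separate local rate result [14, Thm. 3.12], which is stated there without proof.
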